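# THE NUMBER OF HOUSEHOLDER REFLECTIONS PER SAMPLE NEEDED FOR LEAST-SQUARES SUBSPACE TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast subspace trackers move an orthonormal basis by one or a few Householder reflections per sample. We determine how many reflections are needed to keep the exponentially weighted least-squares cost of an $m$-dimensional minor subspace of $\mathbb R^n$ within a factor $1+\varepsilon$ of its minimum, at every instant and for every data sequence. In exact arithmetic, $O(\ln^2(1/\varepsilon))$ reflections suffice, whatever the dimensions, conditioning and eigenvalue gaps. No dimension-free bound has smaller order. If $\varepsilon\to0$ with $\ln m=o(\ln(1/\varepsilon))$, the required number is asymptotic to $\min\{m,\,n-m,\,\ln^2(1/\varepsilon)/4\pi^2\}$. In general, our trackers use the full covariance matrix to choose the reflections. For a $p$-dimensional principal subspace and fixed $\varepsilon$, the entire update takes $O(np+p^3)$ operations.

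## 1. INTRODUCTION

Minor subspace analysis (MSA) starts from signal vectors $x(k)\in\mathbb R^n$ and their weighted covariance

$$R(k)=\beta R(k-1)+x(k)x^T(k),\qquad R(0)=\delta I, \tag{1}$$

where $0<\beta\le1$ and $\delta>0$. It seeks $(m\times n)$ matrices $W(k)$ with orthonormal rows that minimize $\operatorname{tr}[W(k)R(k)W^T(k)]$. The minimum is $J_*(R(k))$, where $J_*$ denotes the sum of the $m$ smallest eigenvalues. The same cost is the reconstruction error of the complementary subspace, so the problem includes principal subspace analysis (PSA).

The exact minimizer generally moves in $\min\{m,n-m\}$ directions at each sample. Many fast algorithms move in only one. Examples are the projection approximation subspace tracker (PAST) [2], its Householder form [3], and the M-PAST algorithm of Douglas and Sun [1]. A Householder update is attractive because it costs $O(mn)$ operations and preserves orthonormality. The aim of [1] was approximate least-squares MSA by such updates, with performance that survives ill-conditioning. Its analysis concerns an averaged differential equation for stationary data with an eigenvalue gap.

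That aim raises a question about all algorithms of this form. Can a bounded number of reflections per sample guarantee

$$\operatorname{tr}[W(k)R(k)W^T(k)]\le(1+\varepsilon)\,J_*(R(k))\qquad\text{for all }k \tag{2}$$

on arbitrary data, and if so, how many are needed?

Several earlier results bear on this question. Van der Veen's Schur method [4] obtains subspaces that meet a fixed spectral-norm tolerance from an indefinite form, with a dimension that depends on the data. A single low-rank update changes a spectral projector by a matrix of low numerical rank, provided there is a gap [5, 6]. Frequent Directions [7] attains (2) for PSA from a small sketch, but does not limit the motion of its output.

The closest work is that of Woodruff and Zhou [8]. They attain relative error $\varepsilon$ for rank-$p$ approximation while bounding the sum, over a bounded integer stream, of the squared Frobenius changes of the projector. Their bound is $p^{3/2}\varepsilon^{-2}$ times logarithms. The proof of Lemma 2.3 in [8] also asserts that consecutive exact minimizers share all but one dimension. That would make our question trivial, but Theorem 3 below shows that it fails in general.

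This paper shows that order $\ln^2(1/\varepsilon)$ reflections are sufficient and, in high dimension, necessary. The upper bound holds at each individual sample, for streams of unlimited length, with no gap assumption. When $m=\varepsilon^{-o(1)}$, we also find the leading constant, $1/4\pi^2$. Two further results give guarantees for a single reflection and a fast PSA algorithm.

## 2. HOUSEHOLDER-BASED SUBSPACE TRACKING

Let $\mathcal W(k)$ be the row space of $W(k)$, with $1\le m<n$. On $m$-dimensional subspaces, define the metric

$$\operatorname{dist}(\mathcal W,\mathcal W')=m-\dim(\mathcal W\cap\mathcal W').$$

This is the least number of reflections that carry $\mathcal W$ to $\mathcal W'$. Each reflection fixes a hyperplane, so fewer cannot suffice. Conversely, one reflection exchanges each pair of distinct principal vectors and fixes the other pairs. A rank-$r$ additive update of $W(k)$, followed by any re-orthonormalization, also moves a distance of at most $r$.

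Let $r(\varepsilon,m,n)$ be the least $r$ for which a causal tracker satisfies (2) on every data sequence while moving a distance of at most $r$ per sample. Since (2) is scale-invariant, we work with $A(k)=\beta^{-k}R(k)$. This matrix grows by a term $xx^T$ at each instant, where $x$ now denotes the rescaled sample.

Eigenvalues $\lambda_i(\cdot)$ are in **increasing** order. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants. We use four known facts.

*Excess cost.* If $S$ is symmetric, $P$ is an orthogonal projector of rank $m$, and $\lambda_m(S)\le t\le\lambda_{m+1}(S)$, then

$$\operatorname{tr}(PS)-J_*(S)=\operatorname{tr}[P(S-tI)_+]+\operatorname{tr}[(I-P)(tI-S)_+], \tag{3}$$

where $(\cdot)_+$ is the positive part.

*Rank-one updates* [9, 10]. Let $S$ and $S'=S+vv^T$ have eigenpairs $(a_i,e_i)$ and $(a'_j,e'_j)$, and diagonal eigenvalue matrices $\Lambda,\Lambda'$. Put $v_i=e_i^Tv$, $v'_j=e_j'^Tv$ and $O_{ji}=e_j'^Te_i$. Then

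$$(a'_j-a_i)\,O_{ji}=v'_jv_i, \tag{4}$$

$$F(z):=\prod_i\frac{a'_i-z}{a_i-z}=1+\sum_i\frac{v_i^2}{a_i-z},\qquad \frac1{F(z)}=1-\sum_j\frac{v_j'^2}{a'_j-z}. \tag{5}$$

Every strictly interlacing list $a_1<a'_1<\dots<a_n<a'_n$ arises from some $v$.

*Rational functions.* If $f$ is rational of degree $d$, its divided difference $f[z',z]$ is a sum of $d$ products of a function of $z'$ and a function of $z$. By (4), the entries of $f(\Lambda')O-Of(\Lambda)$ are $v'_jv_if[a'_j,a_i]$. Hence

$$\operatorname{rank}[f(S')-f(S)]=\operatorname{rank}[f(\Lambda')O-Of(\Lambda)]\le d. \tag{6}$$

The same bound holds for any block of $O$ on whose eigenvalues $f$ is finite.

*Cauchy matrices* (Beckermann and Townsend [6]). Let $Z_{ij}=u_iu'_j/(y_i-y'_j)$. Suppose one set of nodes lies in $[t_1,t_2]$ and the other in $[t_3,t_4]$, with $t_2<t_3$. Then the singular values of $Z$, in decreasing order, satisfy

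$$\sigma_{d+1}(Z)\le4\exp\!\Big(\!-\frac{\pi^2d}{\ln16\chi}\Big)\|Z\|,\qquad \chi=\frac{(t_3-t_1)(t_4-t_2)}{(t_3-t_2)(t_4-t_1)}. \tag{7}$$

## 3. THE PROPOSED TRACKERS

Truncating each exact update to low rank meets two difficulties. The truncation errors accumulate, and the rank required depends on a gap that may vanish. We treat these in turn. All proofs are deferred to Section 7.

Call a subspace *$G$-nonpositive* if $w^TGw\le0$ for all its vectors. This property can be maintained exactly, so no error accumulates. The use of an indefinite form for this purpose goes back to [4].

*Lemma 1:* (a) If a symmetric matrix $G$ has at least $m$ nonpositive eigenvalues, every $G$-nonpositive subspace of dimension less than $m$ extends to one of dimension $m$.

(b) Let $S\succ0$ and $\eta>0$. Suppose $g(a)\ge-a$ at the $m$ smallest eigenvalues of $S$, and $g(a)\ge a/\eta$ at the others. If $\mathcal W$ is $g(S)$-nonpositive, then $\lambda_i(WSW^T)\le(1+\eta)\lambda_i(S)$ for all $i\le m$.

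**The single-reflection tracker.** On receiving $x$, update $A$ and retain $\mathcal W\cap x^\perp$. Extend it to an $m$-dimensional subspace that is nonpositive for $A^2-\lambda_m(A)A$.

**Opening a gap.** Let $0<\varepsilon\le1/2$ and $\gamma=\varepsilon/200$. We maintain a splitting $A=S+D+D_{\rm old}$, with $D,D_{\rm old}\succeq0$, whose model $S\succ0$ satisfies

$$\lambda_{m+1}(S)\ge(1+\gamma)\mu,\qquad\mu:=\lambda_m(S). \tag{8}$$

Initially $D_{\rm old}=0$, and $D$ is $\gamma\delta/(1+\gamma)$ times the projector onto an arbitrary $\mathcal W(0)$.

An *elementary step* with vector $v$ forms $S'=S+vv^T$ and $\nu=\lambda_m(S')$, and sets

$$\mu'=\begin{cases}\mu,&\nu\le(1+\gamma)^2\mu,\\ \nu/(1+\gamma),&\text{otherwise.}\end{cases}$$

It then lowers the $m$th eigenvalue of $S'$ to $\mu'$ and adds the removed rank-one term to $D$. Ties among eigenvectors may be broken arbitrarily.

Interlacing gives $\lambda_{m-1}(S')\le\mu$ and $\lambda_{m+1}(S')\ge\max\{\nu,(1+\gamma)\mu\}$. Thus the new model satisfies (8) with $\mu'$. The term added to $D$ has trace at most $3\gamma\mu'$, and either $\mu'=\mu$ or $\mu'>(1+\gamma)\mu$.

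Let $M$ be the integer power of two with $M\le\mu<2M$, and let

$$q=\#\{i\le m:\lambda_i(A)>M/2\}\ge1 .$$

Each sample is processed as follows.

1. Make an elementary step with $v=x$.
2. Remove the leading eigencomponent $vv^T$ from $D$, and make an elementary step with this $v$.
3. If $M$ changed in steps 1–2, add $D$ to $D_{\rm old}$ and reset $D=0$. Otherwise, if $\operatorname{rank}D>2q$, remove from $D$ a term $vv^T$ that lowers its rank, and make an elementary step with it. Choose this $v$ with $\|v\|^2\le36\gamma M$ and orthogonal to the eigenvectors of $S$ whose eigenvalues lie in $(M/2,\mu]$.

*Lemma 2:* The procedure is well defined. The vectors in steps 2 and 3 satisfy $\|v\|^2\le39\gamma m\mu$. After each sample, $S\preceq A$ and $\operatorname{tr}(A-S)\le192\gamma J_*(A)$.

**Tracker I.** Following Newman [11], put $\Pi(u)=\prod_{j=0}^{j_0}(2^{-j}+u)$, where $j_0=\lceil\log_2(5/\gamma)\rceil$. With $j_1=\lceil\log_9(4/\gamma^2)\rceil$, define

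$$H(t)=\frac{\Pi(u)^{2j_1}}{\Pi(u)^{2j_1}+\Pi(-u)^{2j_1}},\qquad u=\frac{t-1-\gamma/2}{t+1+\gamma/2},$$

$$\psi(t)=\frac t2\Big(1+\frac4\gamma H(t)\Big),\qquad g_\mu(a)=a\,[\psi(a/\mu)-1]. \tag{9}$$

Suppose an elementary step takes $(S,\mu)$ to $(S'',\mu')$. Retain $\mathcal W\cap\ker[g_\mu(S'')-g_\mu(S)]$, and extend it to an $m$-dimensional $g_{\mu'}(S'')$-nonpositive subspace.

**Tracker II.** Tracker I is equally accurate at all distances from the gap. The optimal constant requires less accuracy near the gap, where errors cost less. In an eigenbasis of $S$, write $\mathcal W$ as the graph $\{(y,Ky):y\in\mathbb R^m\}$, and put

$$\|K\|_S^2=\sum_{i>m}\sum_{j\le m}(a_i-a_j)K_{ij}^2. \tag{10}$$

Let $m\ge2$, $L=\ln(m/\varepsilon)$ and $\theta=c_0/m$, where $c_0$ is a sufficiently small absolute constant.

*Lemma 3:* Suppose $\|K\|_S\le2\theta\sqrt{\gamma\mu}$, and an elementary step takes $S$ to $S''$. With suitable tie-breaking, there is a subspace $\mathcal W'$ whose graph matrix $K'$ relative to $S''$ satisfies

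$$\|K'\|_{S''}\le(1+C\theta)\big(\|K\|_S+\theta^2\sqrt{\gamma\mu}\big),$$

with $C$ independent of $c_0$, and

$$\operatorname{dist}(\mathcal W,\mathcal W')\le\frac{L^2}{4\pi^2}+O(L^{3/2}+L\ln m).$$

If $\|v\|^2\le39\gamma m\mu$, the term $L^2/4\pi^2$ may be omitted.

Tracker II applies Lemma 3 at each elementary step. At the end of each sample, it sets to zero the column of $K$ that contributes most to (10).

## 4. ANALYSIS

The analysis assumes the window (1) and exact real arithmetic. The data are arbitrary, and $0<\varepsilon\le1/2$.

*Theorem 1:* For all $m$ and $n$, Tracker I satisfies (2) and uses at most $C\ln^2(1/\varepsilon)$ reflections at every sample.

*Theorem 2:* For $m\ge2$ and $L=\ln(m/\varepsilon)$, Tracker II satisfies (2) and uses at most

$$\frac{L^2}{4\pi^2}+C\,(L^{3/2}+L\ln m)$$

reflections at every sample.

*Theorem 3:* Let $r<\min\{m,n-m\}$, $s=r+1$ and $\varepsilon<c\,s^{-9}e^{-2\pi\sqrt s}$. There is a sequence of $n+1$ samples on which no sequence of subspaces with steps of distance at most $r$ satisfies (2). This holds even if the data are known in advance.

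A distance of $\min\{m,n-m\}$ always allows exact tracking. The three theorems therefore give, as $\varepsilon\to0$,

$$\sup_{m,n}r(\varepsilon,m,n)=\Theta\big(\ln^2(1/\varepsilon)\big), \tag{11}$$

$$r(\varepsilon,m,n)\sim\min\Big\{m,\;n-m,\;\frac{\ln^2(1/\varepsilon)}{4\pi^2}\Big\}\qquad\text{if }\ln m=o(\ln(1/\varepsilon)). \tag{12}$$

A move of distance $r$ changes the projector by at most $2r$ in squared Frobenius norm. Theorem 1 thus also bounds the recourse of [8] by $O(\ln^2(1/\varepsilon))$ at every row, independently of the rank.

The next theorem concerns the budget of one reflection used in [1, 3].

*Theorem 4:* At every instant, the single-reflection tracker satisfies $\|WRW^T\|=\lambda_m(R)$, the least possible value. At every instant at which $\lambda_m(R)<\lambda_{m+1}(R)$, whatever the earlier gaps,

$$\lambda_i(WRW^T)\le\frac{\lambda_i(R)}{1-\lambda_m(R)/\lambda_{m+1}(R)},\qquad i\le m.$$

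These theorems count reflections. To choose them, the trackers store and decompose $(n\times n)$ matrices. Quadratic memory is known to be needed even for finding an approximate null vector of a stream [12]. For PSA with a small subspace, this cost can be removed.

*Theorem 5:* Let $p=n-m$ and $\ell=p+\lceil2p/\varepsilon\rceil$. An explicit orthonormal basis of a $p$-dimensional subspace whose complement satisfies (2) can be maintained with $O(\ln^2(1/\varepsilon))$ reflections per sample. The algorithm stores $O(n\ell)$ numbers and uses $O((n\ell+\ell^3)\ln^2(1/\varepsilon))$ operations at every sample. Here an eigenvalue or singular value decomposition of size $\ell$ counts as $O(\ell^3)$ operations.

## 5. A WORST-CASE EXAMPLE

We now describe the data behind Theorem 3. Set

$$t_i=\exp\big(2\pi(\sqrt i-\sqrt s)\big),\quad1\le i\le s,\qquad\eta=\frac1{100s^2}. \tag{13}$$

Nodes with this tapered spacing are familiar in rational approximation [13].

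Let $B$ be the $(2s\times2s)$ diagonal matrix with entries $-t_i$ and $(1-\eta)t_i$. Raising each entry by its own $\eta t_i$ gives the strictly interlacing values $-(1-\eta)t_i$ and $t_i$. These are the eigenvalues of $B'=B+vv^T$ for some $v$.

The covariances $2I+B$ and $2I+B'$ differ by one sample, and both have condition number at most three. Nevertheless, two $s$-dimensional subspaces that are optimal for them to relative accuracy $c\,s^{-9}e^{-2\pi\sqrt s}$ have no nonzero vector in common. At this accuracy, one sample forces every direction of the estimate to move.

## 6. CONCLUSIONS

A number of Householder reflections that depends only on the accuracy suffices for least-squares subspace tracking on arbitrary data. With $r$ reflections per sample, the best dimension-free relative error is $\exp(-\Theta(\sqrt r))$ as $r\to\infty$.

The sharp constant in (12) has been proved only for $m=\varepsilon^{-o(1)}$. Whether it holds uniformly in $m$ remains open, as does the best gap-free approximation factor for one reflection. Rounding errors have not been analyzed.

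## 7. APPENDIX

*Proof of Lemma 1:*

(a) Let $\mathcal N$ be the given subspace. Let $\mathcal H$ be spanned by $m$ eigenvectors of $G$ with nonpositive eigenvalues. The space $\mathcal Z=\mathcal H\cap(G\mathcal N)^\perp$ has dimension at least $m-\dim G\mathcal N$.

A vector $z\in\mathcal Z\cap\mathcal N$ has $z^TGz=0$ and lies in $\mathcal H$, so $Gz=0$. Hence

$$\dim(\mathcal Z\cap\mathcal N)\le\dim\mathcal N-\dim G\mathcal N<\dim\mathcal Z .$$

Adjoining any $z\in\mathcal Z\setminus\mathcal N$ preserves nonpositivity. Repeat until the dimension is $m$.

(b) Split $w\in\mathcal W$ as $w_-+w_+$ along the $m$ lowest eigenvectors of $S$ and the rest. Nonpositivity gives $w_+^TSw_+\le\eta\,w_-^TSw_-$. Thus $w\mapsto w_-$ is a bijection onto the minor subspace. The Rayleigh quotient of $w$ is at most $1+\eta$ times that of $w_-$, and the Courant–Fischer theorem gives the claim. □

*Proof of Lemma 2:*

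We show by induction that after each sample

$$\operatorname{rank}D\le2q,\qquad\operatorname{tr}D\le36\gamma Mq. \tag{14}$$

This holds initially, when $q=m$, and after every reset.

Suppose $M$ does not change during a sample. Then $q$ does not decrease, and each elementary step adds at most $6\gamma M$ to $\operatorname{tr}D$. After step 1, $\operatorname{rank}D\le2q+1\le3q$. After step 2, the rank is still at most $2q+1$, and

$$\operatorname{tr}D\le(36\gamma Mq+6\gamma M)\Big(1-\frac1{3q}\Big)+6\gamma M\le36\gamma Mq .$$

If the rank equals $2q+1$, write $D=GG^T$ with $2q+1$ columns. The eigenvectors of $S$ with eigenvalues in $(M/2,\mu]$ span a space $\mathcal U$, and $\dim\mathcal U\le q$ because $S\preceq A$. The vectors $y$ with $Gy\perp\mathcal U$ therefore form a space of dimension at least $q+1$. It contains a unit vector with

$$\|Gy\|^2\le\operatorname{tr}D/(q+1)\le36\gamma M\le M/2 .$$

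Take $v=Gy$. Then $D-vv^T\succeq0$ has rank $2q$.

On the minor subspace of $S$, the form $S+vv^T$ is block diagonal. Its block on $\mathcal U$ is at most $\mu$, and its other block is at most $M/2+\|v\|^2\le\mu$. So $\lambda_m(S+vv^T)=\mu$, and this elementary step adds nothing to $D$. This proves (14).

In step 2, whether or not $M$ changes, $\|v\|^2\le\operatorname{tr}D\le36\gamma m\mu+3\gamma\mu$. This gives the stated bound on $v$.

Finally, for each value $M$ reached so far, let $q_M=\#\{i\le m:\lambda_i(A)>M/2\}\ge1$, evaluated at the present $A$. A reset from $M$ to $M'$ added at most $36\gamma Mq_M+12\gamma M'$ to $\operatorname{tr}D_{\rm old}$. Each value is entered and left at most once. Summing over powers of two,

$$\operatorname{tr}(A-S)\le48\gamma\sum_MMq_M\le48\gamma\sum_{i\le m}\ \sum_{M<2\lambda_i(A)}M\le192\gamma J_*(A).\qquad\square$$

*Proof of Theorem 1:*

For $\gamma/5\le u\le1$, every factor of $|\Pi(-u)/\Pi(u)|$ is at most one, and one factor is at most $1/3$. The map $t\mapsto u$ sends $[0,1]$ into $[-1,-\gamma/5]$ and $[1+\gamma,\infty)$ into $[\gamma/5,1]$. Hence $0\le H\le\gamma^2/4$ on the first interval, and $1-\gamma^2/4\le H\le1$ on the second. It follows that

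$$0\le\psi<1\ \text{ on }[0,1],\qquad\psi\ge1+1/\gamma\ \text{ on }[1+\gamma,\infty). \tag{15}$$

On each interval, $\psi(t)/t$ varies by a factor of at most $1+\gamma$. So $\psi(t')\le\psi(t)$ whenever $t,t'$ lie in the union of the intervals and $t'\le t/(1+\gamma)$. The eigenvalues of both $S''/\mu$ and $S''/\mu'$ lie in this union. Since $\mu'=\mu$ or $\mu'>(1+\gamma)\mu$, we obtain

$$g_{\mu'}(S'')\preceq g_\mu(S''). \tag{16}$$

Suppose $\mathcal W$ is $g_\mu(S)$-nonpositive, as it is initially. By (16), the retained subspace is $g_{\mu'}(S'')$-nonpositive. By (15) and Lemma 1(a), it can be extended to dimension $m$.

The function $g_\mu$ has degree $d=O(\ln^2(1/\gamma))$ and no pole on $[0,\infty)$. By (6), adding $vv^T$ changes $g_\mu(S)$ by rank at most $d$. Lowering one eigenvalue changes it by rank at most one. Each sample therefore moves $\mathcal W$ by at most $3(d+1)$.

Lemma 1(b) applies with $\eta=\gamma$. Together with Lemma 2, it gives

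$$\operatorname{tr}(WAW^T)\le(1+\gamma)J_*(S)+\operatorname{tr}(A-S)\le(1+193\gamma)J_*(A).\qquad\square$$

*Proof of Lemma 3:*

Use the notation of (4)–(5), and assume at first that the eigenvalues interlace strictly. The subscripts $-$, $+$ and $0$ select the indices $i\le m$, $i>m$ and $i<m$.

We shall make the $m$th column of $K'$ zero and omit it from the notation. Lowering $a'_m$ then has no effect on $\|K'\|_{S''}$. For a matrix $Z$ with rows $i>m$ and columns $j<m$, put

$$\|Z\|_\times^2=\sum(a_i-a'_j)Z_{ij}^2,\qquad\|Z\|_{S'}^2=\sum(a'_i-a'_j)Z_{ij}^2 .$$

All these weights are at least $\gamma\mu$, because $a'_j\le\mu$ for $j<m$.

*Step 1: transporting the old error without amplification.* Factor $F=F_-F_+$ according to the indices $i\le m$ and $i>m$. Then $F_->0$ to the right of $a'_m$, and $F_+>0$ to the left of $a_{m+1}$. Define

$$V_+=F_-(\Lambda'_+)^{1/2}O_{++}F_-(\Lambda_+)^{-1/2},\qquad V_-=F_+(\Lambda'_-)^{1/2}O_{--}F_+(\Lambda_-)^{-1/2}.$$

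For $i>m$, put $y_i=v_iF_-(a_i)^{-1/2}$. Comparing residues in (5) gives $F_+(z)=1+\sum_{i>m}y_i^2/(a_i-z)$. So $\Lambda_++yy^T$ has the eigenvalues $a'_j$, $j>m$. The residues of $1/F_+$ show that, with suitable signs, $y$ has components $v'_jF_-(a'_j)^{1/2}$ in the corresponding eigenbasis. By (4), the rows of $V_+$ are that eigenbasis. The same argument applies to $V_-$. Hence

$$V_\pm\text{ are orthogonal},\qquad V_\pm^T\Lambda'_\pm V_\pm\succeq\Lambda_\pm. \tag{17}$$

Let $\phi(z)=1/[z(z-a'_m)]$ and $T=\phi(\Lambda'_+)^{1/2}V_+\phi(\Lambda_+)^{-1/2}$. For $0\le a\le a'_m$, the function $(z-a)\phi(z)$ is a convex combination of $1/z$ and $1/(z-a'_m)$. Matrix inversion reverses order, so (17) gives

$$T^T(\Lambda'_+-aI)T\preceq\Lambda_+-aI .$$

Apply this to column $j$ of $Z$ with $a=a'_j$. The result is

$$\|TZ\|_{S'}\le\|Z\|_\times. \tag{18}$$

Let $U$ consist of the first $m-1$ rows of $V_-$. Including the last row only adds nonnegative terms to the weighted sum, so (17) also gives

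$$\|KU^T\|_\times^2\le\operatorname{tr}(K^T\Lambda_+K)-\operatorname{tr}(KV_-^T\Lambda'_-V_-K^T)\le\|K\|_S^2. \tag{19}$$

*Step 2: realizing the transport in low rank.* With $h_+=(\phi F_-)^{1/2}$ and $h_-=F_+^{1/2}$, we have

$$T=h_+(\Lambda'_+)O_{++}h_+(\Lambda_+)^{-1},\qquad U=h_-(\Lambda'_0)O_{0-}h_-(\Lambda_-)^{-1}.$$

By interlacing, $h_+^2(z)=z^{-1}\sum_{i\le m}\alpha_i/(z-a_i)$ with $\alpha_i>0$. Thus $h_+$ is analytic off $[0,\mu]$, is real on the rest of the real axis, vanishes at infinity, and maps the upper half-plane into the lower. Similarly, $h_-$ is analytic off $[a_{m+1},a'_n]$, is real on the rest of the axis, tends to one, and preserves the upper half-plane. The Nevanlinna representation gives positive measures $\rho_\pm$ with

$$h_+(z)=\int_0^\mu\frac{d\rho_+(u)}{z-u},\qquad h_-(z)=1+\int_{(1+\gamma)\mu}^\infty\frac{d\rho_-(u)}{u-z}.$$

We need $h_+$ only on $[(1+\gamma)\mu,\infty)$ and $h_-$ only on $[0,\mu]$. Divide the integration ranges $[0,\mu]$ and $[(1+\gamma)\mu,2\mu]$ into $O(L)$ intervals, each no longer than its distance from the relevant set of $z$. On each interval, replace the kernel by $O(\ln(1/\theta))$ terms of its Taylor series in $u$ about the midpoint. For $u>2\mu$, expand in powers of $z/u$ instead.

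Each series is geometric with ratio at most $1/2$ in modulus, and the kernels are positive. We obtain rational approximations to $h_\pm$ with relative error at most $\theta$ and degree at most $d=O(L\ln m)$.

Use these approximations in place of $h_\pm$ to define $\tilde T$ and $\tilde U$. By (6),

$$\operatorname{rank}(\tilde T-O_{++})\le d,\qquad\operatorname{rank}(\tilde U-O_{0-})\le d. \tag{20}$$

The new matrices differ from $T$ and $U$ by left and right diagonal factors with entries in $[1-2\theta,1+2\theta]$. Hence (18)–(19) give

$$\|\tilde TZ\|_{S'}\le(1+2\theta)^2\|Z\|_\times,\qquad\|K\tilde U^T\|_\times\le(1+2\theta)^2\|K\|_S. \tag{21}$$

*Step 3: approximating the new rotation.* Put $Y=O_{0+}$. We claim that

$$Y^T=Y_1+\Delta,\qquad\|\Delta\|_\times^2\le\theta^4\gamma\mu, \tag{22}$$

where $\operatorname{rank}Y_1$ obeys the distance bounds of the lemma.

Rescale so that $(1+\gamma/2)\mu=1$. The distances $p_i=a_i-1$ for $i>m$ and $q_j=1-a'_j$ for $j<m$ are at least $\gamma/4$, and $q_j\le1$. Put $\omega=\sqrt L$ and $\tau_l=e^{-l\omega}$. Let $b=O(\sqrt L)$ be the least index with $\tau_b<\gamma/4$, and set $\zeta=\theta^4\gamma/(16mb)$. Then

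$$\ln(1/\zeta)=L+O(\ln m+\ln L)=O(L).$$

Partition $Y^T$ into rectangular blocks. The *far block* consists of the rows with $p_i>1$. For $0\le l<b$, the entries with $\tau_{l+1}<\max\{p_i,q_j\}\le\tau_l$ form three blocks: a *central block*, in which both distances exceed $\tau_{l+1}$, and two *side blocks*. By (4), every block is a Cauchy matrix. Each has norm at most one, because $O$ is orthogonal.

The side blocks and the far block have $\chi\le2$ in (7). Since $S\preceq S'$, we have $Y\Lambda_+Y^T\preceq\Lambda'_0\preceq I$. So the far block still has norm at most one after row $i$ is multiplied by $\sqrt{a_i}$. Approximate this scaled block and every side block to spectral error $\sqrt\zeta$. By (7), the total rank required is $O(bL)=O(L^{3/2})$.

Central block $l$ has $\chi\le e^\omega$. Approximate it to spectral error $\sqrt{\zeta/\tau_l}$. By (7), the total rank required is at most

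$$\sum_{l<b}\Big\lceil\frac{\omega+\ln16}{\pi^2}\Big(\frac{\ln(1/\zeta)-l\omega}2+\ln4\Big)\Big\rceil\le\frac{\ln^2(1/\zeta)}{4\pi^2}+O(L^{3/2})=\frac{L^2}{4\pi^2}+O(L^{3/2}+L\ln m).$$

If $\|v\|^2\le40\gamma m\mu$, then (4) bounds the norm of central block $l$ by $40\gamma m/\tau_{l+1}$. Since $\tau_l\ge\zeta$, the ratio of this norm to the permitted error is at most $40\gamma me^\omega/\zeta$. Its logarithm is $O(\omega+\ln m)$. In this case the central blocks need total rank only $O(b\omega(\omega+\ln m))=O(L^{3/2}+L\ln m)$.

The weight $a_i-a'_j$ is at most $2\tau_l$ in the blocks of index $l$, and at most $a_i$ in the far block. Each block has fewer than $m$ columns, so it contributes at most $2m\zeta$ to $\|\Delta\|_\times^2$. There are at most $4b$ blocks, and $\mu\ge1/2$. This proves (22).

*Step 4: the update.* Define

$$Z=K\tilde U^T-\Delta,\qquad K'=\tilde TZ\,(I+YZ)^{-1}. \tag{23}$$

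By (21)–(22),

$$\|Z\|_\times\le(1+2\theta)^2\|K\|_S+\theta^2\sqrt{\gamma\mu}\le3\theta\sqrt{\gamma\mu}.$$

Hence $\|Z\|\le3\theta$, the inverse in (23) exists, and $\|K'\|\le5\theta$. Splitting the weight as $a'_i-a'_j=(a'_i-\mu)+(\mu-a'_j)$ shows that

$$\|K'YZ\|_{S'}\le3\theta\|K'\|_{S'}+5\theta\|Z\|_\times .$$

Since $K'=\tilde TZ-K'YZ$, we get $\|K'\|_{S'}\le(1+C\theta)\|Z\|_\times$. This is the required error bound.

The vector $(y,Ky)\in\mathcal W$ lies in $\mathcal W'$ exactly when $\Gamma y=0$, where

$$\Gamma=O_{+-}+O_{++}K-K'(O_{0-}+YK).$$

So $\operatorname{dist}(\mathcal W,\mathcal W')=\operatorname{rank}\Gamma$. Orthogonality of $O$ gives $O_{+-}O_{0-}^T=-O_{++}Y^T$ and $O_{0-}O_{0-}^T=I-YY^T$. Therefore

$$\Gamma O_{0-}^T=(O_{++}-K'Y)(KO_{0-}^T-Y^T)-K'.$$

By (20) and (22), the right side differs from $(\tilde T-K'Y)Z-K'=0$ by a matrix of rank at most $\operatorname{rank}Y_1+2d$. The matrix $O_{0-}$ is a diagonal rescaling of $U$, so it has rank $m-1$. Thus $\operatorname{rank}\Gamma\le\operatorname{rank}Y_1+2d+1$, as required.

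If the interlacing is not strict, approximate $(S,v)$ by pairs for which it is. Keep $\mu$, $K$, the eigenvectors of $S$ and condition (8) unchanged. The matrices $O$ and $K'$ are bounded, so they converge along a subsequence. The norm and rank bounds pass to the limit. The limiting $O$ gives an eigenbasis of $S'$, which fixes the tie-breaking. □

*Proof of Theorem 2:*

We show that $\|K\|_S\le\theta\sqrt{\gamma\mu}$ after each sample. Initially $K=0$, and $\mu$ never decreases. At most three applications of Lemma 3 raise the bound by a factor $1+C'\theta$, with $C'$ independent of $c_0$. Zeroing the heaviest column then multiplies $\|K\|_S$ by at most $\sqrt{1-1/m}$. For small $c_0$, the hypothesis of Lemma 3 holds throughout and the bound is restored.

By Lemma 2, only the first elementary step incurs the term $L^2/4\pi^2$. Zeroing a column costs one reflection. This gives the stated count.

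The projector $P$ onto the graph of $K$ satisfies $P_{++}\preceq KK^T$ and $(I-P)_{--}\preceq K^TK$. By (3), its excess cost for $S$ is at most $\|K\|_S^2\le\gamma\mu\le\gamma J_*(S)$. Lemma 2 now gives (2), as in Theorem 1. □

*Proof of Theorem 3:*

Use $B$ and $B'$ from Section 5, with the notation of (4). The subscripts $\pm$ refer to the positive and negative eigenvalues. Pair each eigenvalue of $B$ with its raised value.

Since $t_{i+1}/t_i\ge e^{\pi/\sqrt s}$, members of distinct pairs at scales $t_i$ and $t_j$ differ by at least $\max\{t_i,t_j\}/(2s)$. By (5), each squared component of $v$ at scale $t_i$, in either eigenbasis, is $\eta t_i$ times $2s-1$ factors in $[1-2s\eta,1+2s\eta]$. It therefore lies in $[\eta t_i/2,\,2\eta t_i]$.

By (4), $O_{+-}$ is the Cauchy matrix $\mathsf C=[1/(t_i+t_j)]$ with its rows and columns multiplied by these components. Cauchy's inversion formula gives

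$$|(\mathsf C^{-1})_{ij}|=\frac{4t_it_j}{t_i+t_j}\,\kappa_i\kappa_j,\qquad\kappa_i=\prod_{l\ne i}\frac{t_i+t_l}{|t_i-t_l|}.$$

Let $f(u)=\ln\coth(|u|/2)=2\sum_{l\text{ odd}}e^{-l|u|}/l$. This function decreases in $|u|$. Termwise integration gives $\int_{\mathbb R}f=\pi^2/2$ and $\int_{\mathbb R}|u|f(u)\,du\le\pi^2/2$. Put $u_i=2\pi\sqrt i$ and compare the sum on each side of $i$ with an integral:

$$\ln\kappa_i=\sum_{l\ne i}f(u_l-u_i)\le\int_0^\infty f(u-u_i)\frac{u\,du}{2\pi^2}\le\frac{u_i+1}4 .$$

Thus $\kappa_i\kappa_j\le e^{1/2}e^{\pi\sqrt s}(t_it_j)^{1/4}$. With $\Theta=\operatorname{diag}(t_i)$, it follows that

$$\big|[(\Theta^{1/2}O_{+-})^{-1}]_{ij}\big|\le\frac{14\,e^{\pi\sqrt s}}\eta\cdot\frac{t_i^{3/4}t_j^{1/4}}{t_i+t_j}\le\frac{14\,e^{\pi\sqrt s}}\eta. \tag{24}$$

The diagonal entries of $\Theta^{1/2}O_{++}\Theta^{-1/2}$ are at most one in modulus. By (4), the other entries are at most $4s\eta$. So this matrix has norm at most $s$.

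For $w=(w_-,w_+)$, the positive parts of $B$ and $B'$ give the energies

$$E=(1-\eta)\|\Theta^{1/2}w_+\|^2,\qquad E'=\|\Theta^{1/2}(O_{+-}w_-+O_{++}w_+)\|^2 .$$

By (13) and (24),

$$\|w_+\|\le2e^{\pi\sqrt s}\sqrt E,\qquad\|w_-\|\le14s\eta^{-1}e^{\pi\sqrt s}\big(\sqrt{E'}+2s\sqrt E\big).$$

Consequently,

$$E+E'\ge c\,s^{-8}e^{-2\pi\sqrt s}\|w\|^2. \tag{25}$$

Extend $2I+B$ and $2I+B'$ to $\mathbb R^n$ by $m-s$ eigenvalues equal to $1/m$ and $n-m-s$ eigenvalues equal to $3$. Both extensions have $J_*\le3s$. After multiplication by a large constant, they are $A(n)$ and $A(n+1)$ for a suitable data sequence.

Two subspaces at distance at most $r$ intersect in dimension at least $m-s+1$. They therefore share a unit vector orthogonal to the $m-s$ added small directions. Let $w$ be its part in the original $2s$ coordinates. By (3) with $t=2$, the two excess costs sum to at least $E+E'+(1-\|w\|^2)$. By (25), one of the two relative errors is at least $c\,s^{-9}e^{-2\pi\sqrt s}$. □

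*Proof of Theorem 4:*

For $w\perp x$, the update leaves $Aw$ unchanged, and $\lambda_m(A)$ does not decrease. The retained subspace thus still satisfies

$$\|Aw\|^2\le\lambda_m(A)\,w^TAw,$$

which holds initially with equality. Lemma 1(a) supplies the extension, at distance at most one.

The Cauchy–Schwarz inequality now gives $w^TAw\le\lambda_m(A)\|w\|^2$ on $\mathcal W$. By the Courant–Fischer theorem, no $m$-dimensional subspace does better. For the second claim, apply Lemma 1(b) with $g(a)=a(a/\lambda_m-1)$ and $\eta=\lambda_m/(\lambda_{m+1}-\lambda_m)$. □

*Proof of Theorem 5:*

If $\ell\ge n$, use Tracker I directly. Otherwise, we write Frequent Directions [7] in a moving frame.

Maintain an $(n\times\ell)$ matrix $Q$ with orthonormal columns and an $(\ell\times\ell)$ matrix $N$, initially $\delta I$. Let $\nu=\lambda_1(N)$, with unit eigenvector $z$. The sketch is $\hat A=Q(N-\nu I)Q^T$.

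On receiving $x$, apply to $Q$ at most one reflection that fixes $Q(z^\perp)$ pointwise and brings $x$ into the range of $Q$. This leaves $\hat A$ unchanged. Then add $Q^Txx^TQ$ to $N$. If $\nu$ increases to $\nu'$, the sketch changes by $xx^T-(\nu'-\nu)QQ^T$. Summing over the samples,

$$\hat A+\delta I\preceq A\preceq\hat A+\nu I,\qquad\operatorname{tr}A=\operatorname{tr}N+(n-\ell)\delta. \tag{26}$$

Run Tracker I on $N$, with minor dimension $\ell-p$ and accuracy $\varepsilon/2$. Output the image under $Q$ of the complementary subspace.

Let $J_N\ge(\ell-p)\nu$ be the sum of the $\ell-p$ smallest eigenvalues of $N$. By the upper bound in (26), the optimal reconstruction error for $A$ is at least $(n-\ell)\delta+J_N$. By the lower bound, the error of the output is at most

$$(n-\ell)\delta+(1+\varepsilon/2)J_N+p\nu\le(n-\ell)\delta+(1+\varepsilon)J_N .$$

This proves (2).

A reflection along $u\in\mathbb R^\ell$ acts on the output as a reflection along $Qu$, at a cost of $O(n\ell)$ operations. Tracker I uses $O(\ln^2(1/\varepsilon))$ reflections per sample, and chooses them with $O(\ln^2(1/\varepsilon))$ decompositions and products of matrices of size $\ell$. □
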